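# Tracking a Moving Model in Online Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning (DFL) trains a predictive model on the cost of the decisions it induces. Capitaine et al. (2026) extended DFL to changing environments, under a margin condition with exponent $\beta\in(0,1]$. Their dynamic regret bound depends on how far the minimizers of the *realized* losses travel, a distance that noise alone can make linear in the horizon $T$. We ask what can be achieved when only the model to be tracked moves slowly, and answer up to constant factors. For Lipschitz models with $m$ parameters and comparator paths of length $P$, with $m(1+P)\le T$, the minimax regret is of order $\sqrt{mT}+T(mP/T)^{\beta/(1+\beta)}$ when $\beta<1$. At $\beta=1$, the second term is multiplied by $\ln^{3/4}(\mathrm e+T/(mP))$. Affine models are polynomially easier. For $\beta=1$ and a bounded number of decisions, the factor $\sqrt m$ becomes $m^{1/4}$, and in high dimension the regret saturates at the dimension-free rate $T^{2/3}(1+P)^{1/3}$. The upper bounds come from an algorithm that does not need to know $P$. The lower bounds hold against a comparator that is optimal at every round.

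## 1 Introduction

Many operational decisions are taken in two steps: a model predicts unknown costs, and a solver optimizes against the prediction. Decision-focused learning fits the model to the quality of the resulting decision (Wilder et al., 2019; Elmachtoub and Grigas, 2022). When the solver is a linear program, the loss is piecewise constant in the parameters, so it is neither convex nor continuous.

Capitaine et al. (2026) introduced an online version of this problem to handle non-stationary data. They assume that, for each parameter, near-ties between decisions are unlikely. Given an optimization oracle, they state a static regret bound of order $m^{3/4}T^{3/4}$ and a dynamic regret bound of order $T^{3/4}(1+P_T)^{1/4}$, up to logarithms and factors depending on the polytope. The second bound does not involve the number $m$ of parameters.

However, $P_T$ is the path length of near-minimizers of the realized regularized losses. It can be linear in $T$ even for i.i.d. data (Remark 1). This leaves a basic question open: *if a good model exists and drifts slowly, what does it cost to follow it, and can that cost be free of the dimension?*

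**Contributions.** We determine the minimax regret against parameter paths of length at most $P$.

(i) For Lipschitz models, we find the exact order in $T$, $P$ and $m$ for every margin exponent. There is a transition at $\beta=1$, where a factor $\ln^{3/4}$ appears, and our bounds are uniform through it. No sublinear dimension-free bound is possible for this class.

(ii) For affine models and polytopes with $K$ vertices, we show that the margin condition does remove the dimension. The regret is always $O\big(T^{2/(2+\beta)}((1+P)\ln K)^{\beta/(2+\beta)}\big)$, which is sharp in high dimension. We find the exact order in every dimension if $K$ is bounded, if $\beta$ is bounded away from $1$, or if $P=0$.

(iii) The upper bounds are attained by *Decision-Focused Chaining* (`DF-Chain`), a regularized leader over distributions on paths. Our results are statistical: `DF-Chain` is not computationally efficient.

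For $\beta=1$ and $1\le P\le T$, the minimax rates are as follows.

| Models | Threshold | Below the threshold | Above it |
|---|---|---|---|
| Lipschitz | $m=T/P$ | $\sqrt{mTP}\,\ln^{3/4}\big(\mathrm e+\frac{T}{mP}\big)$ | $T$ |
| Affine, bounded $K$ | $m=(T/P)^{2/3}$ | $m^{1/4}\sqrt{TP}\,\ln^{3/4}\big(\mathrm e+\frac{T}{m^{3/2}P}\big)$ | $T^{2/3}P^{1/3}$ |

**Additional related work.** Regret against paths goes back to Zinkevich (2003). For convex Lipschitz losses, its minimax order is $\sqrt{T(1+P)}$ (Zhang et al., 2018). Discontinuous losses with randomly placed discontinuities have been studied for static regret (Rakhlin et al., 2011; Block et al., 2023) and for comparators with few switches (Sharma et al., 2020). Margin-based generalization bounds for batch DFL are due to El Balghiti et al. (2019).

In classification with VC dimension $m$, when the whole data distribution drifts at speed $v$, the optimal excess error is of order $(mv)^{1/3}$ (Barve and Long, 1997; Long, 1999). It improves to $\sqrt{mv}$, up to logarithms, without noise or with Massart noise (Helmbold and Long, 1994; Ma et al., 2026). Here we restrict neither the noise nor the drift of the distribution.

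Several of our tools have known origins. The exponent $3/4$ is that of planar matching (Leighton and Shor, 1989). Our upper bound adapts the Fourier approach to that problem (Coffman and Shor, 1991; Talagrand, 1994), and our lower bound adapts the nested triangles of Shor (1986). Gaussian perturbations were used for margin bounds by Langford and Shawe-Taylor (2002). Chaining has been combined with relative entropy (Audibert and Bousquet, 2007; Asadi and Abbe, 2020) and implemented online (Gaillard and Gerchinovitz, 2015). Lugosi and Neu (2023) use a Gaussian-smoothed relative entropy, at a single scale, as a regularizer.

**Outline.** Section 2 defines the problem and the rate. Section 3 presents the algorithm and its guarantee, and Section 4 gives the lower bounds. All proofs are in Appendix A.

**Notation.** Vector norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\mathrm{KL}$ is relative entropy. We write $Q(h)$ for $\int h\,dQ$. The length of $u=(u_1,\dots,u_T)$ is $\operatorname{len}(u)=\sum_{t<T}\|u_{t+1}-u_t\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on a positive lower bound for $\beta$.

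## 2 Framework

**Sequential decision-making.** An *instance* consists of a compact convex set $\Theta\subset\mathbb R^m$, a polytope $\mathcal W\subset\mathbb R^d$ with at least two vertices, and a measurable model $g:\Theta\times\mathcal X\to\mathbb R^d$. Let $w^\star(\theta,x)$ be the vertex $v$ minimizing the score $\langle g(\theta,x),v\rangle$, with ties broken in a fixed order. Let $\Delta(\theta,x)$ be the gap between the two smallest vertex scores.

The learner knows the instance, $T$ and $\beta$. Each round $t\in[T]$ proceeds as follows.

1. Given the history, nature chooses the law of a covariate and cost pair $(X_t,c_t)$.
2. Given the history, the learner draws $\theta_t\in\Theta$, independently of $(X_t,c_t)$.
3. The pair is revealed and the learner pays $f_t(\theta_t)$, where $f_t(\theta)=\langle c_t,w^\star(\theta,X_t)\rangle$.

Capitaine et al. (2026) write $c_t$ as a function of $X_t$. The two formulations are equivalent, since $c_t$ can be appended to $X_t$ as a coordinate that $g$ ignores. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$, and set $F_t(\theta)=\mathbb E_t f_t(\theta)$.

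We use their assumptions, with constants normalized to one and without differentiability.

**Assumption 1.** The set $\Theta$ lies in the unit ball, $\mathcal W$ has diameter at most $1$, each map $g(\cdot,x)$ is $1$-Lipschitz, and $\|c_t\|\le1$.

**Assumption 2.** Almost surely, $\mathbb P_t(\Delta(\theta,X_t)<\varepsilon)\le\varepsilon^\beta$ for all $t\in[T]$, $\theta\in\Theta$ and $\varepsilon\in[0,1]$.

**Regret against a moving model.** For $P\ge0$, define
$$
\mathfrak R_T(P)=\sum_{t=1}^TF_t(\theta_t)-\inf_{u\in\Theta^T:\ \operatorname{len}(u)\le P}\ \sum_{t=1}^TF_t(u_t).
$$
This interpolates between the two criteria of Capitaine et al. (2026). In expectation, $\mathfrak R_T(0)$ dominates their static regret. When minimizers of $F_1,\dots,F_T$ form a path of length at most $P$, $\mathfrak R_T(P)$ equals their dynamic regret $\sum_t(F_t(\theta_t)-\inf F_t)$.

**Remark 1.** Take $\Theta=[-1,1]$, $\mathcal W=[-\frac12,\frac12]$ and $g(\theta,x)=x-\theta$. Let the data be i.i.d., with $X_t$ uniform on $[-1,1]$ and $c_t$ an independent sign of mean $1/2$. Then $F_t$ does not depend on $t$. Yet the realized loss, regularized by a log-barrier, is strictly monotone in $\theta$ and is minimized at $-c_t$. The expected path length of these minimizers is linear in $T$.

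**The rate.** We consider two classes of instances, each with a parameter $\kappa\in[1,m]$.

- In the *Lipschitz* class, nothing more is assumed and $\kappa=m$. We extend $g(\cdot,x)$ to $\mathbb R^m$ by projecting onto $\Theta$.
- In the *affine* class, $g(\theta,x)=g_1(x)\theta+g_0(x)$ with $\|g_1(x)\|_{\rm op}\le1$, and $\mathcal W$ has at most $K$ vertices. We set $\kappa=\min\{m,\lfloor\log_2K\rfloor\}$ and use the same formula for $g$ on all of $\mathbb R^m$.

Let
$$
N=T\Big(\frac{\kappa}{m}\Big)^{\beta/2},\qquad \delta=\frac{mP}{N},\qquad \Lambda=\min\Big\{\frac1{1-\beta},\ \ln\Big(\mathrm e+\frac1\delta\Big)\Big\},
$$
and define
$$
\Psi_\kappa(P)=
\begin{cases}
\sqrt{mN}+N\delta^{\frac{\beta}{1+\beta}}\Lambda^{3/4}&\text{if }m(1+P)\le N,\\[4pt]
\min\big\{T,\ T^{\frac2{2+\beta}}(\kappa(1+P))^{\frac{\beta}{2+\beta}}\big\}&\text{otherwise.}
\end{cases}\tag{1}
$$
The term containing $\delta$ is zero when $P=0$. Both expressions in (1) are of order $N$ when $m(1+P)\asymp N$. We write $\Psi^-_\kappa$ for the same quantity with $\Lambda$ replaced by $1$.

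## 3 An online algorithm for tracking a moving model

**On the need for many scales.** We first explain (1) informally. Describing a path of length $P$ to accuracy $r<1$ takes about $mP/r$ nats. An isotropic error of size $r$ changes about $Nr^\beta$ decisions. For affine models, $N$ can be much smaller than $T$, because most of the error is orthogonal to the directions that determine the scores.

Scale $r$ should therefore cost $\sqrt{NmP\,r^{\beta-1}}$. For $\beta<1$ the finest scale dominates, while for $\beta=1$ all scales cost the same. Adding these costs would give a factor $\Lambda$. But oscillations at different frequencies share a single energy budget, and this reduces the factor to $\Lambda^{3/4}$.

**Blurred paths.** Fix $P>0$. We represent a path by a *code* $\omega$, which lists the Fourier coefficients of its graph. Each code determines a map $\theta_\omega:[0,T]\to\mathbb R^m$ and losses
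$$
f_t[\omega]=\int_{t-1}^tf_t(\theta_\omega(x))\,dx.
$$
For $k\ge0$, set $r_k=2^{-k}\sqrt m$, $D_k=Nr_k^\beta$, and
$$
H_k=\begin{cases}m(1+P)/r_k^2&\text{if }r_k\ge1,\\ m\ln(\mathrm e/r_k)+mP+\Lambda^{-1/2}mP/r_k&\text{if }r_k<1.\end{cases}
$$
The sequence $(H_k)$ is nondecreasing. Adding Gaussian noise to the code of a path gives the following approximations, constructed explicitly in Appendix A.2.

**Proposition 1.** *Under Assumptions 1 and 2, there are laws $\pi_k$ on codes, $k\ge0$, with the following property. For every $u\in\Theta^T$ with $\operatorname{len}(u)\le2P$, there are laws $Q_k^u$ and numbers $\varepsilon_{k,t}(u),\gamma_k(u)\ge0$, none depending on the data, such that*
$$
\mathbb E_t\int|f_t[\omega]-f_t(u_t)|\,dQ_k^u(\omega)\le\varepsilon_{k,t}(u),\qquad\sum_t\varepsilon_{k,t}(u)\le17D_k,\tag{2}
$$
$$
\mathrm{KL}(Q_k^u\|\pi_k)\lesssim H_k+\gamma_k(u)\,\Lambda^{1/2}\,\frac{mP}{r_k}.\tag{3}
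$$
*Moreover, $\gamma_k(u)=0$ when $r_k\ge1$, and $\sum_k\gamma_k(u)\lesssim1$.*

### 3.1 Decision-Focused Chaining

If $\kappa(1+P)>T$, then $\Psi_\kappa(P)=T$ and any strategy attains it. Otherwise, put
$$
r_*=\begin{cases}\max\{\delta^{1/(1+\beta)},(m/N)^{1/(2\beta)}\}&\text{if }m(1+P)\le N,\\ (m(1+P)/N)^{1/(2+\beta)}&\text{otherwise.}\end{cases}
$$
Then $r_*\le r_0$. Let $J=\max\{k:r_k\ge r_*\}$ and $\eta_k=\min\{1,\sqrt{H_k/D_k}\}$.

Take a finite net of $\Theta$ of radius $\min\{P/(2T),T^{-1/\beta}\}$. Let $\mathcal U$ be the set of paths in this net of length at most $2P$. Fix $\theta^\circ\in\Theta$. Let $Q^u_{-1}=\pi_{-1}$ be the point mass at the code of the constant path $\theta^\circ$, and set $\varepsilon_{-1,t}=1$ and $\gamma_{-1}=0$.

For a distribution $\mu$ on $\mathcal U$, define
$$
M_k^\mu=\sum_u\mu(u)\,Q_k^u\otimes Q_{k-1}^u,\qquad
\mathcal E(\mu)=\sum_{k=0}^J\frac1{\eta_k}\mathrm{KL}(M_k^\mu\,\|\,\pi_k\otimes\pi_{k-1}).
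$$
The surrogate loss and the penalty of a path are
$$
\tilde f_t(u)=\int f_t[\omega]\,dQ_J^u(\omega),\qquad
p_t(u)=\varepsilon_{J,t}(u)+\sum_{k=0}^J\eta_k\big(\varepsilon_{k,t}(u)+\varepsilon_{k-1,t}(u)\big).
$$

> **Algorithm 1: `DF-Chain`$(P)$**
>
> For $t=1,\dots,T$:
>
> 1. Let $\mu_t$ minimize $\Phi_t(\mu)=\mu\big(\sum_{s<t}\tilde f_s+\sum_{s\le t}p_s\big)+\mathcal E(\mu)$.
> 2. Draw $u\sim\mu_t$, set $\theta_t=u_t$, and play $w^\star(\theta_t,X_t)$.
> 3. Observe $c_t$ and form $\tilde f_t$.

Blurred paths may leave $\Theta$, but the parameter that is played never does.

### 3.2 Adapting to the path length

For $j\ge1$, let $P_j$ be the largest number $2^i\le4T$, $i\in\mathbb Z$, such that $\Psi_\kappa(P_j)\le2^j\Psi_\kappa(0)$. It exists because $\Psi_\kappa$ is continuous at $0$. The algorithm `DF-Chain` aggregates the learners `DF-Chain`$(P_j)$ by exponential weights, with prior $2^{-j}$ and learning rate $T^{-1/2}$.

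**Theorem 1.** *Under Assumptions 1 and 2, in either class, `DF-Chain` satisfies, simultaneously for all $P\ge0$,*
$$
\mathbb E\,\mathfrak R_T(P)\lesssim\Psi_\kappa(P).
$$

The proof is in Appendix A.3. For comparison, a path of length $P$ stays within $\varepsilon$ of a path with $P/\varepsilon$ switches. Fixed Share on a grid (Herbster and Warmuth, 1998; Sharma et al., 2020) therefore has regret $\tilde O(\sqrt{mT(1+P/\varepsilon)}+T\varepsilon^\beta)$. At $\beta=1$, this gives $\tilde O(\sqrt{mT}+T^{2/3}(mP)^{1/3})$. Theorem 1 lowers the exponent of $T$ to $1/2$. For affine models with bounded $K$, it also gives $T^{2/3}(1+P)^{1/3}$ with no dependence on $m$. Taking $P=0$ gives static regret $O(\min\{m^{1/4}\sqrt T,T^{2/3}\})$ for these models.

## 4 Lower bounds

We call a number $B$ *unavoidable* on an instance if the following holds. For every learner, there are a strategy of nature satisfying Assumptions 1 and 2 and a deterministic path $u$ of length at most $P$ such that $u_t$ minimizes $F_t$ at every round, and
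$$
\mathbb E\sum_t\big(F_t(\theta_t)-F_t(u_t)\big)\gtrsim B.
$$
Such a bound applies both to $\mathfrak R_T(P)$ and to the dynamic regret of Capitaine et al. (2026).

**Theorem 2.** *Let $m,T\ge1$, $K\ge2$, $P\ge0$ and $\beta\in(0,1]$.*

*(i) $\Psi_m(P)$ is unavoidable on a Lipschitz instance with two vertices and a continuously differentiable model.*

*(ii) $\Psi_1(P)$ is unavoidable on an affine instance with two vertices.*

*(iii) With $\kappa=\min\{m,\lfloor\log_2K\rfloor\}$, $\Psi^-_\kappa(P)$ is unavoidable on an affine instance with at most $K$ vertices.*

The proof is in Appendix A.4. Together, Theorems 1 and 2 give all the rates announced in Section 1.

By part (i), regret can be linear when $m\ge T$, even if one fixed parameter is optimal at every round. Hence, in the dimension-free bound of Capitaine et al. (2026), $P_T$ cannot be replaced by the path length of minimizers of the $F_t$.

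By part (ii), the factor $\ln^{3/4}$ is already present with one parameter and two decisions. So even in dimension one, tracking in DFL is strictly harder than tracking with convex Lipschitz losses.

## 5 Conclusion

We have determined the cost of following a moving model in online DFL. The margin exponent fixes the power of the path length, and a factor $\ln^{3/4}$ appears at $\beta=1$. Dimension-free guarantees are possible for affine models, and impossible for general Lipschitz ones.

Two questions remain. First, for affine models with $K$ growing and $\beta$ close or equal to $1$, our bounds can differ by a factor of at most $\Lambda^{3/4}$. Second, `DF-Chain` optimizes over distributions on whole paths, whereas the algorithms of Capitaine et al. (2026) make one oracle call per round. Our results do not say which rates can be reached efficiently.

## A Proofs

### A.1 Proofs of preliminary lemmas

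We use the Donsker–Varadhan inequality $Q(h)\le\mathrm{KL}(Q\|\pi)+\ln\pi(\mathrm e^h)$, and the bound $\mathrm e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma 1.** *Let $\theta\in\Theta$, $h\in\mathbb R^m$ and $\sigma\ge0$. Let $G\sim\mathcal N(0,I_m)$ be independent of the data. Then*
$$
\mathbb E_t|f_t(\theta+h+\sigma G)-f_t(\theta)|\le(\|h\|+3\sigma\sqrt\kappa)^\beta.
$$

*Proof.* Write $\theta'=\theta+h+\sigma G$. The two losses differ by at most $1$, and they differ only if the decisions do. In that case,
$$
\Delta(\theta,X_t)\le Y:=\max_v\,\langle g(\theta',X_t)-g(\theta,X_t),\,w^\star(\theta,X_t)-v\rangle,
$$
where $v$ ranges over the vertices.

We claim that, given $X_t$, the variable $Y$ is stochastically dominated by $\|h\|+\sigma\zeta$, where $\zeta\ge0$ is independent of $X_t$ and $\mathbb E\zeta\le3\sqrt\kappa$. If $\kappa=m$, take $\zeta=\|G\|$. Otherwise the model is affine. Then $Y-\|h\|$ is at most $\sigma$ times a maximum of at most $K$ centered Gaussians, each of variance at most $1$. We may thus take $\mathbb P(\zeta>z)=\min\{1,K\mathrm e^{-z^2/2}\}$, which gives $\mathbb E\zeta^2=2\ln K+2\le9\kappa$.

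Assumption 2 implies $\mathbb P_t(\Delta(\theta,X_t)\le\varepsilon)\le\varepsilon^\beta$ for all $\varepsilon\ge0$. The decisions therefore differ with probability at most $\mathbb E(\|h\|+\sigma\zeta)^\beta$. Jensen's inequality concludes. ∎

**Lemma 2.** *Let $\sigma,\nu>0$ and $\varsigma_j^2=\sigma^2\sqrt\nu\,(\nu+j)^{-3/2}$ for $j\ge1$. Then $\sum_j\varsigma_j^2\le2\sigma^2$. Given vectors $y_j\in\mathbb R^p$, define*
$$
Q=\bigotimes_j\mathcal N(y_j,\varsigma_j^2I_p),\quad
\pi^{\rm wide}=\bigotimes_j\mathcal N\big(0,\varsigma_j^2(1+\nu^4/j^4)I_p\big),\quad
\pi^{\rm narrow}=\bigotimes_j\mathcal N(0,\varsigma_j^2I_p).
$$
*Then*
$$
\mathrm{KL}(Q\|\pi^{\rm wide})\le3p\nu+\frac2{\sigma^2\nu}\sum_jj^2\|y_j\|^2\min\{j/\nu,\nu/j\}^{1/2},\tag{4}
$$
$$
\mathrm{KL}(Q\|\pi^{\rm narrow})\le\frac1{\sigma^2}\Big(\nu\sum_j\|y_j\|^2+\frac1\nu\sum_jj^2\|y_j\|^2\Big).\tag{5}
$$

*Proof.* The first claim follows by comparison with an integral. For $a\le a'$,
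$$
\mathrm{KL}\big(\mathcal N(y,aI_p)\,\|\,\mathcal N(0,a'I_p)\big)\le\frac p2\ln\frac{a'}a+\frac{\|y\|^2}{2a'}.\tag{6}
$$
For (4), we have $\sum_j\ln(1+\nu^4/j^4)\le\int_0^\infty\ln(1+\nu^4/z^4)\,dz=\sqrt2\,\pi\nu$. Also, with $x=j/\nu$,
$$
\frac1{\varsigma_j^2(1+x^{-4})}=\frac{j^2}{\sigma^2\nu}\cdot\frac{x^2(1+x)^{3/2}}{1+x^4}\le\frac{3j^2}{\sigma^2\nu}\min\{x,1/x\}^{1/2}.
$$
For (5), use $\varsigma_j^{-2}=\sigma^{-2}\nu(1+x)^{3/2}\le2\sigma^{-2}\nu(1+x^2)$. ∎

The next lemma is a form of the Pythagorean inequality of Csiszár (1975).

**Lemma 3.** *Suppose $\mathcal E$ is finite, and let $\mu^*$ minimize $\Phi(\mu)=\mu(a)+\mathcal E(\mu)$, where $a:\mathcal U\to\mathbb R$. Then, for all $\mu$,*
$$
\Phi(\mu)\ge\Phi(\mu^*)+\sum_k\eta_k^{-1}\mathrm{KL}(M_k^\mu\|M_k^{\mu^*}).
$$

*Proof.* For laws $A,B,\Pi$ and $C=(1-\lambda)A+\lambda B$,
$$
(1-\lambda)\mathrm{KL}(A\|\Pi)+\lambda\mathrm{KL}(B\|\Pi)=\mathrm{KL}(C\|\Pi)+(1-\lambda)\mathrm{KL}(A\|C)+\lambda\mathrm{KL}(B\|C).
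$$
Apply this at each level to $\mu^\lambda=(1-\lambda)\mu^*+\lambda\mu$. Since $\Phi(\mu^\lambda)\ge\Phi(\mu^*)$, we obtain
$$
\Phi(\mu)-\Phi(\mu^*)\ge\sum_k\eta_k^{-1}\mathrm{KL}(M_k^\mu\|M_k^{\mu^\lambda}).
$$
Let $\lambda\downarrow0$ and use the lower semicontinuity of relative entropy. ∎

### A.2 Proof of Proposition 1

**Codes.** Let $\phi_j(s)=\sqrt2\sin(\pi js)$ on $[0,1]$. A code $\omega$ consists of a point $U_0\in\mathbb R^m$ and coefficients $\tau_j\in\mathbb R$, $U_j\in\mathbb R^m$ for $j\ge1$. It defines
$$
\tau_\omega(s)=Ps+\sum_j\tau_j\phi_j(s),\qquad U_\omega(s)=U_0+\sum_jU_j\phi_j(s).
$$
A series is set to zero where it diverges. Under the laws $Q_k^u$ below, this is a null event for each $s$. For $x\in[0,T]$, we decode by
$$
S_\omega(x)=\operatorname{Leb}\{s\in[0,1]:\tau_\omega(s)\le Px/T\},\qquad\theta_\omega(x)=U_\omega(S_\omega(x)).
$$

Given $u$, consider the polygonal line in $\mathbb R\times\mathbb R^m$ through
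$$
(0,u_1),\ (P/T,u_1),\ (P/T,u_2),\ (2P/T,u_2),\ \dots,\ (P,u_T),\ (P,u_1).
$$
Its length is at most $5P$. Parametrize it at constant speed as $(\tau(s),U(s))$, $s\in[0,1]$.

The functions $\tau(s)-Ps$ and $U(s)-u_1$ are $5P$-Lipschitz and vanish at both endpoints. Their sine coefficients, together with $U_0=u_1$, form the code of $u$. Parseval's identity gives
$$
\sum_{j\ge1}j^2\tau_j^2\le3P^2,\qquad\sum_{j\ge1}j^2\|U_j\|^2\le3P^2,\qquad\sum_{j\ge1}\|U_j\|^2\le4.\tag{7}
$$
Write $S$ for the map $S_\omega$ of this code. Then $U(S(x))=u_t$ for $x\in(t-1,t)$.

**Noise and priors.** Fix $k$, and write $\sigma=2^{-k}$ and $r=r_k=\sigma\sqrt m$. Under both $Q_k^u$ and $\pi_k$, the three blocks $U_0$, $(\tau_j)$ and $(U_j)_{j\ge1}$ are independent.

The point $U_0$ has law $\mathcal N(u_1,\sigma^2I_m)$ under $Q_k^u$ and $\mathcal N(0,(\sigma^2+1/m)I_m)$ under $\pi_k$. By (6), its relative entropy is at most
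$$
\frac m2\ln(1+r^{-2})+\frac m{2(1+r^2)}\le m\ln(1+r^{-2})\lesssim H_k.
$$
For the other two blocks, we use the laws of Lemma 2, with $Q$ centered at the code of $u$.

*If $r\ge1$*, use the wide prior with $\nu=P/\sigma$ for $(\tau_j)$, and the narrow prior with $\nu=P$ for $(U_j)$. By (4), (5) and (7), their total relative entropy is
$$
\lesssim P/\sigma+P/\sigma^2\lesssim mP/r^2.
$$

*If $r<1$*, use the wide prior for both blocks, with $\nu_k=\Lambda^{-1/2}P/r_k$. Set
$$
\gamma_k(u)=P^{-2}\sum_jj^2(\tau_j^2+\|U_j\|^2)\min\{j/\nu_k,\nu_k/j\}^{1/2}.
$$
By (4), their total relative entropy is
$$
\lesssim\Lambda^{-1/2}mP/r+\gamma_k(u)\Lambda^{1/2}mP/r.
$$
Since $\nu_k$ doubles with $k$, the sum $\sum_k\min\{j/\nu_k,\nu_k/j\}^{1/2}$ is bounded uniformly in $j$. Thus (7) gives $\sum_k\gamma_k(u)\lesssim1$, and (3) is proved.

**Losses.** Let $\omega\sim Q_k^u$. For each $s$, the variable $\tau_\omega(s)-\tau(s)$ is a centered Gaussian of variance at most $4\sigma^2$. By Fubini's theorem,
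$$
\mathbb E\int_0^T|S_\omega(x)-S(x)|\,dx\le\frac TP\int_0^1\mathbb E|\tau_\omega(s)-\tau(s)|\,ds\le\frac{2\sigma T}P.
$$
Put $h_t=\mathbb E\int_{t-1}^t\|U(S_\omega(x))-u_t\|\,dx$. Since $U$ is $5P$-Lipschitz, $\sum_th_t\le10\sigma T$.

Given the noisy coefficients $(\tau_j)$, the point $\theta_\omega(x)$ is an isotropic Gaussian. Its mean is $U(S_\omega(x))$ and its coordinate variance is at most $5\sigma^2$. Lemma 1 and Jensen's inequality give the first part of (2), with
$$
\varepsilon_{k,t}(u)=(h_t+7\sigma\sqrt\kappa)^\beta.
$$
By concavity, $\sum_t\varepsilon_{k,t}(u)\le T(17\sigma\sqrt\kappa)^\beta\le17D_k$. ∎

### A.3 Proof of Theorem 1

Steps 1 to 3 concern `DF-Chain`$(P)$, with $P>0$ and $\kappa(1+P)\le T$. Subtracting $f_t(\theta^\circ)$ from $f_t$ changes neither the algorithm nor the regret, so we assume $f_t(\theta^\circ)=0$. We identify a path $u$ with its point mass.

Put $\varphi_t(\omega,\omega')=f_t[\omega]-f_t[\omega']\in[-1,1]$. By telescoping and (2),
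$$
\tilde f_t(u)=\sum_{k=0}^JM_k^u(\varphi_t),\qquad
\mathbb E_tM_k^u(\varphi_t^2)\le\varepsilon_{k,t}(u)+\varepsilon_{k-1,t}(u).
$$
Consequently, for every $u\in\mathcal U$,
$$
|\mathbb E_t\tilde f_t(u)-F_t(u_t)|+\sum_k\eta_k\,\mathbb E_tM_k^u(\varphi_t^2)\le p_t(u).\tag{8}
$$

**Step 1: the loss of the learner.** The function $\Phi_t$ is finite and lower semicontinuous on a compact simplex, so $\mu_t$ exists. Let
$$
V_t=\min_\mu\Big\{\mu\Big(\sum_{s\le t}(\tilde f_s+p_s)\Big)+\mathcal E(\mu)\Big\}.
$$
Lemma 3 and the Donsker–Varadhan inequality give, for every $\mu$,
$$
\begin{aligned}
\Phi_t(\mu)+\mu(\tilde f_t)
&\ge\Phi_t(\mu_t)+\sum_k\Big[M_k^\mu(\varphi_t)+\eta_k^{-1}\mathrm{KL}(M_k^\mu\|M_k^{\mu_t})\Big]\\
&\ge\Phi_t(\mu_t)-\sum_k\eta_k^{-1}\ln M_k^{\mu_t}(\mathrm e^{-\eta_k\varphi_t})\\
&\ge\Phi_t(\mu_t)+\mu_t(\tilde f_t)-\sum_k\eta_kM_k^{\mu_t}(\varphi_t^2).
\end{aligned}
$$
The minimum of the left side is $V_t$, and $\Phi_t(\mu_t)\ge V_{t-1}+\mu_t(p_t)$. Taking conditional expectations and using (8),
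$$
\mathbb E_tV_t\ge V_{t-1}+\mathbb E_tF_t(\theta_t).
$$
Since $V_0\ge0$, we get $\mathbb E\sum_tF_t(\theta_t)\le\mathbb EV_T$.

**Step 2: the loss of the comparator.** The best path may depend on the data, so we need a bound that is uniform in $u$. Define
$$
Z_k=(\pi_k\otimes\pi_{k-1})\Big(\exp\sum_t\big[\eta_k(\varphi_t-\mathbb E_t\varphi_t)-\eta_k^2\,\mathbb E_t\varphi_t^2\big]\Big).
$$
For fixed $(\omega,\omega')$, the exponential is the final value of a supermartingale started at $1$. Hence $\mathbb E\ln Z_k\le0$.

Apply the Donsker–Varadhan inequality with $Q=M_k^u$, divide by $\eta_k$, and sum over $k$. With (8), this gives, simultaneously for all $u\in\mathcal U$,
$$
\sum_t\tilde f_t(u)\le\sum_tF_t(u_t)+C(u)+\sum_k\eta_k^{-1}\ln Z_k,\qquad C(u):=\sum_tp_t(u)+\mathcal E(u).
$$
Also $V_T\le\sum_t\tilde f_t(u)+C(u)$ for all $u\in\mathcal U$.

Rounding a path of length at most $P$ to the net yields a path in $\mathcal U$. By Lemma 1 with $\sigma=0$, this changes $\sum_tF_t(u_t)$ by at most $1$. Therefore
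$$
\mathbb E\,\mathfrak R_T(P)\le1+2\max_{u\in\mathcal U}C(u).\tag{9}
$$

**Step 3: summing the scales.** We have $\sum_t(\varepsilon_{k,t}+\varepsilon_{k-1,t})\lesssim D_k$ for all $k\ge0$, using $D_0\ge T$ when $k=0$.

*Case $m(1+P)>N$.* For $k\le J$, we have $r_k\ge r_*>1$ and $H_k\le D_k$. By Proposition 1,
$$
C(u)\lesssim D_J+\sum_{k\le J}\sqrt{H_kD_k}
\lesssim Nr_*^\beta+\sqrt{Nm(1+P)}\sum_{k\le J}r_k^{\beta/2-1}
\lesssim Nr_*^\beta=\Psi_\kappa(P).
$$

*Case $m(1+P)\le N$.* If $r_k\ge1$, then $H_k\le N\le D_k$. If $r_*\le r_k<1$, then $m\le Nr_k^{2\beta}$ and $mP\le Nr_k^{1+\beta}$, so $H_k\lesssim D_k$. Thus $\eta_k\asymp\sqrt{H_k/D_k}$ for all $k\le J$. When $r_k<1$, this implies
$$
\eta_k^{-1}\lesssim\Lambda^{1/4}\sqrt{Nr_k^{1+\beta}/(mP)}.
$$

Put $B=N\delta^{\beta/(1+\beta)}$ and $b_k=\sqrt{NmP\,r_k^{\beta-1}}$. Since $r_k\ge\delta^{1/(1+\beta)}$, we have $b_k\le B$. Proposition 1 now gives
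$$
C(u)\lesssim D_J+\sum_{k\le J}\sqrt{H_kD_k}+\Lambda^{3/4}\sum_{k\le J}\big(\gamma_k(u)+\gamma_{k-1}(u)\big)b_k.
$$
The first term is $\lesssim\sqrt{mN}+B$, and the last is $\lesssim\Lambda^{3/4}B$.

In the middle sum, the levels with $r_k\ge1$ contribute $\lesssim\sqrt{Nm(1+P)}$. So do the terms $m\ln(\mathrm e/r_k)+mP$ of the other levels, because $\sum_{r_k<1}\sqrt{r_k^\beta\ln(\mathrm e/r_k)}\lesssim1$. Moreover, $\sqrt{NmP}=N\sqrt\delta\le B$.

What remains of the middle sum is $\Lambda^{-1/4}\sum_{r_*\le r_k<1}b_k$. This sum has $\lesssim\ln(\mathrm e+1/\delta)$ terms. They are at most $B$ and form a geometric sequence with ratio $2^{(1-\beta)/2}$. Their sum is therefore $\lesssim\Lambda B$.

Altogether, $C(u)\lesssim\sqrt{mN}+\Lambda^{3/4}B$. In both cases, (9) gives $\mathbb E\,\mathfrak R_T(P)\lesssim\Psi_\kappa(P)$.

**Step 4: aggregation.** Consider exponential weights with prior $(q_j)$ and rate $\eta$, and losses lying in an interval of length $1$ at each round. Its regret against expert $j$ is at most $\eta^{-1}\ln(1/q_j)+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006). Here this is at most $j\sqrt T$. Steps 1 to 3 apply to each base learner within the combined interaction, since its distribution $\mu_t$ is determined by the past data.

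The case $P>2T$ is trivial, and for $P=0$ we use $j=1$. Otherwise, let $\bar P$ be the power of two in $[P,2P)$. Let $j\ge1$ be minimal such that $\Psi_\kappa(\bar P)\le2^j\Psi_\kappa(0)$. Then $P_j\ge P$. Since $\Psi_\kappa(0)\ge\sqrt T$,
$$
\mathbb E\,\mathfrak R_T(P)\lesssim2^j\Psi_\kappa(0)+j\sqrt T\lesssim\Psi_\kappa(0)+\Psi_\kappa(\bar P)\lesssim\Psi_\kappa(P).
$$
The last inequality follows from (1), whose two expressions agree up to constants near their common boundary. ∎

### A.4 Proof of Theorem 2

We hide a path by attaching signs to blocks of time at several scales. The costs are biased so that the hidden path is always optimal. Yet their law, averaged over the signs, is exactly that of pure noise.

#### A.4.1 Hiding a path

A *design* consists of integers $n,L\ge1$, a number $A\in(0,1]$, and, for each level $k\in[L]$, disjoint time blocks and amplitudes $a_k(t)\ge0$. The amplitude $a_k$ vanishes outside the level-$k$ blocks, and is not identically zero on any of them. We require
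$$
\sum_ka_k(t)\le A,\qquad a_j(t)\le a_k(t)/32\quad\text{whenever }j>k\text{ and }a_k(t)>0.\tag{10}
$$
In particular, $\sum_{j>k}a_j(t)\le a_k(t)/31$ whenever $a_k(t)>0$.

A *node* is a triple $e=(k,I,i)$, where $I$ is a level-$k$ block and $i\in[n]$. Let $b$ assign a sign $b_e$ to each node. Write $b_k(t)\in\{\pm1\}^n$ for the signs of the level-$k$ block containing $t$, chosen arbitrarily if there is no such block. Given a map $\psi$ from $\{\pm1\}^n$ to the unit ball of $\mathbb R^m$, define
$$
z^b(t)=\sum_ka_k(t)b_k(t),\qquad u_t^b=\sum_ka_k(t)\psi(b_k(t)).
$$

A *realization with gain $\rho\in(0,1]$* consists of such a map $\psi$ and an instance satisfying Assumption 1 whose parameter set contains every $u_t^b$. Its covariates are triples $x=(t,i,R)$ with $R\in(-A,A)$, and each vertex $v$ carries a sign $\chi(v)$. We require three properties.

- **(R1)** $\chi(w^\star(u_t^b,x))=\operatorname{sign}(z_i^b(t)-R)$ whenever $R\ne z_i^b(t)$.
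- **(R2)** For all $\theta,t,i,\varepsilon$, we have $\operatorname{Leb}\{R:\Delta(\theta,x)<\varepsilon\}\le2\varepsilon/\rho$.
- **(R3)** For some $c$ with $\|c\|\le1$, the quantity $\langle c,v\rangle-\chi(v)/8$ is the same for all vertices.

We also add an idle covariate, on which $g$ is a constant vector with $\Delta\ge1$.

**Lemma 4.** *Suppose a design has a realization with gain $\rho$. For $e=(k,I,i)$, put*
$$
\lambda_e=\frac{(\rho A)^\beta}{2An}\sum_{t\in I}a_k(t).
$$
*Suppose that $\operatorname{len}(u^b)\le P$ for all $b$, or that the average of $\operatorname{len}(u^b)$ over $b$ is at most $P/100$. Then $\sum_e\min\{\lambda_e,\sqrt{\lambda_e}\}$ is unavoidable.*

*Proof.* **Covariates.** Each round is active with probability $q=(\rho A)^\beta$, independently of the past. On an active round, $i$ and $R$ are drawn uniformly and independently, and $c_t=-y_tc$ for a sign $y_t$ defined below. On the other rounds, the covariate is idle, $y_t=0$ and $c_t=0$. For $\varepsilon\le1$, (R2) gives
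$$
\mathbb P_t(\Delta(\theta,X_t)<\varepsilon)\le q\min\{1,\varepsilon/(\rho A)\}\le\varepsilon^\beta.
$$
So Assumption 2 holds. By (R3), we may compute regret using the loss $-y_t\chi(w^\star(\theta,X_t))/8$.

**Windows.** Fix $b$. At a time $t\in I$, the *window* of $e=(k,I,i)$ is the open interval of length $a_k(t)$ centered at $\sum_{j<k}a_j(t)b_j(t)_i$. It lies in $(-A,A)$.

If $a_k(t)>0$, then by (10) the point $z_i^b(t)$ and all finer windows with the same $t$ and $i$ lie within $a_k(t)/31$ of this center shifted by $a_k(t)b_e$. Hence the windows for a given pair $(t,i)$ are disjoint, and $\operatorname{sign}(z_i^b(t)-R)=b_e$ on the window of $e$.

An active round $t\in I$ *hits* $e$ if it draws the index $i$ and a value $R$ in this window. Each round hits at most one node. The number $Y_e$ of hits of $e$ is a sum of independent indicators and has mean $\lambda_e$.

**Costs.** Let $B_e=\lceil\sqrt{\lambda_e}\rceil$. Let $W_e$ be the running sum of the signs $y_t$ over the hits of $e$, stopped when $|W_e|=B_e$. Define the law $\mathbb P_b$ as follows. At a hit of a node $e$ whose walk has not stopped, $y_t$ has conditional mean
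$$
\bar y_t=\frac{b_e}{2B_e+b_eW_e},
$$
where $W_e$ is the value before the round. On all other active rounds $y_t$ is a fair sign, and we set $\bar y_t=0$ there and on idle rounds.

By (R1), the decision of $u_t^b$ has the sign of $\bar y_t$ whenever $\bar y_t\ne0$. Therefore $u_t^b$ minimizes $F_t$.

**The mixture is pure noise.** Let $\mathbb P_0$ be the law with the same covariates and only fair signs. The likelihood ratio telescopes along each walk:
$$
\frac{d\mathbb P_b}{d\mathbb P_0}=\prod_e\Big(1+\frac{b_eW_e}{2B_e}\Big),
$$
where $W_e$ now denotes the final value. For a level-$k$ node, $W_e$ depends only on the data and on the signs $b$ at levels smaller than $k$. Averaging over the signs at levels $L,L-1,\dots,1$, in this order, gives $1$.

Thus the uniform mixture of the $\mathbb P_b$ is $\mathbb P_0$. The learner's expected total loss, averaged over $b$, is therefore zero.

**The gain of the hidden path.** The expected total loss of $u^b$ is $-G_b/8$, where
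$$
G_b=\mathbb E_b\sum_t|\bar y_t|=\sum_e\mathbb E_b[b_eW_e].
$$
The learner's expected total loss under $\mathbb P_b$ is at most $G_b/8$. Put $\Sigma=\sum_e\lambda_e/B_e$. Since $|\bar y_t|\le1/B_e$ at a hit of $e$, we have $G_b\le\Sigma$.

For a lower bound, fix $e$. The hits of $e$ and their signs evolve autonomously, and their law has density $1+b_eW_e/(2B_e)$ with respect to $\mathbb P_0$. Hence
$$
\mathbb E_b[b_eW_e]=\frac{\mathbb E_0W_e^2}{2B_e}=\frac{\mathbb E\min\{Y_e,\vartheta\}}{2B_e},
$$
where $\vartheta$ is the time at which an independent simple random walk first reaches $\pm B_e$.

Let $j_0=\lceil B_e^2/2\rceil$. Kolmogorov's maximal inequality gives $\mathbb P(\vartheta\ge j_0)\ge1/2$. Also, $\min\{Y_e,j_0\}\ge Y_e-Y_e^2/(4j_0)$, and $\mathbb EY_e^2\le\lambda_e+\lambda_e^2\le3\lambda_ej_0$. Thus $\mathbb E\min\{Y_e,\vartheta\}\ge\lambda_e/8$, which gives $G_b\ge\Sigma/16$.

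**Choice of $b$.** The expected regret under $\mathbb P_b$ is at most $\Sigma/4$, and its average over $b$ is at least $\Sigma/128$. It is therefore at least $\Sigma/256$ for a fraction at least $1/64$ of the $b$. By Markov's inequality, at most a fraction $1/100$ of the $b$ have $\operatorname{len}(u^b)>P$. So some $b$ meets both requirements. Finally, $\Sigma\ge\frac12\sum_e\min\{\lambda_e,\sqrt{\lambda_e}\}$. ∎

#### A.4.2 Three realizations

By a volume comparison, the unit ball of $\mathbb R^p$ contains $2^p$ points at mutual distances at least $1/2$. Unused coordinates of $\mathbb R^m$ are set to zero below.

**(a) Affine, two vertices: any design with $n\le m$, and $\rho=n^{-1/2}$.** Let $\Theta$ be the unit ball, $\mathcal W=[-\frac12,\frac12]$, $\chi=\operatorname{sign}$ and $c=1/4$. Take $\psi(\xi)=\xi/\sqrt n$ and $g(\theta,x)=\rho R-\theta_i$. Then $(u_t^b)_i=\rho z_i^b(t)$ and $\Delta=|g|$, so (R1) to (R3) hold.

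**(b) Lipschitz, two vertices: any design with $n=m$, and $\rho=1/16$.** Keep $\Theta$, $\mathcal W$, $\chi$ and $c$ from (a). Center and halve a set of $2^m$ separated points. This gives a map $\psi$ into the unit ball with mean zero, whose values are at mutual distances at least $1/4$.

Fix $t$ and two assignments $b,b'$. Let $k$ be the first level with $a_k(t)>0$ and $b_k(t)\ne b'_k(t)$. If there is none, the two assignments give the same $u_t$ and $z(t)$. Otherwise, (10) gives
$$
\|u_t^b-u_t^{b'}\|\ge\Big(\frac14-\frac2{31}\Big)a_k(t),\qquad|z_i^b(t)-z_i^{b'}(t)|\le\frac{64}{31}a_k(t).
$$
So $u_t^b\mapsto\rho z_i^b(t)$ is a well-defined $\frac{13}{16}$-Lipschitz function on a finite set.

It extends to a smooth $1$-Lipschitz function $h_{t,i}$ on $\mathbb R^m$. Indeed, extend it with the same Lipschitz constant, mollify at a small scale, and restore the finitely many prescribed values with small smooth bumps. Take $g(\theta,x)=\rho R-h_{t,i}(\theta)$. Properties (R1) to (R3) follow as in (a).

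**(c) Affine, at most $2^\kappa$ vertices, for $\kappa\ge2$.** This realization applies to designs with $L=1$, $a_1\equiv A$ and $n=p(\kappa-1)$, for an integer $1\le p\le m/\kappa$. Its gain is $\rho=1/(256\sqrt p)$.

Lift separated points of the unit ball of $\mathbb R^{\kappa-1}$ to a hemisphere. This gives unit vectors $\zeta_\xi\in\mathbb R^\kappa$, indexed by $\xi\in\{\pm1\}^{\kappa-1}$, with pairwise inner products at most $7/8$. Set
$$
\psi(\xi^1,\dots,\xi^p)=p^{-1/2}(\zeta_{\xi^1},\dots,\zeta_{\xi^p}).
$$
Let $\Theta$ be the product of $p$ balls of $\mathbb R^\kappa$ of radius $\bar A=A/\sqrt p$, and write $\theta=(\theta^1,\dots,\theta^p)$.

The polytope is the simplex with vertices $0$ and $v_\xi=\frac14(\zeta_\xi,\mathbf 1_\xi,1)$, where the $\mathbf 1_\xi$ are standard basis vectors. Its diameter is less than $1$. Put $\chi(0)=-1$, $\chi(v_\xi)=1$ and $c=(0,0,1)$. Then (R3) holds.

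Identify $i$ with a pair $(j,l)\in[p]\times[\kappa-1]$. Let $o_l$ be the vector with entries $o_l(\xi)=\mathbf 1\{\xi_l=-1\}$, and define
$$
g(\theta,x)=(-\theta^j,\ o_l,\ \bar R),\qquad\bar R=\frac{63A+R}{64\sqrt p}\in\Big(\frac{31}{32}\bar A,\ \bar A\Big).
$$
The score of $v_\xi$ is $(\bar R-h_\xi)/4$, where $h_\xi=\langle\theta^j,\zeta_\xi\rangle-o_l(\xi)$. At $\theta=u_t^b$, the largest $h_\xi$ equals $\bar A$ if $z_i^b(t)=A$, and is at most $7\bar A/8$ if $z_i^b(t)=-A$. This proves (R1).

For any $\theta\in\Theta$ and $\xi\ne\xi'$,
$$
\min\{h_\xi,h_{\xi'}\}\le\frac{\bar A}2\|\zeta_\xi+\zeta_{\xi'}\|\le\frac{\sqrt{15}}4\bar A<\bar R.
$$
So at most one $v_\xi$ has a nonpositive score, and $\Delta=\frac14|\bar R-\max_\xi h_\xi|$. This proves (R2).

#### A.4.3 Three designs

Fix one of these realizations, with its values of $n$ and $\rho$. Put
$$
N_0=T\rho^\beta,\qquad r=(nP/N_0)^{1/(1+\beta)},\qquad\Lambda_0=\min\big\{(1-\beta)^{-1},\ \ln(\mathrm e+N_0/(nP))\big\}.
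$$
Then $nP=N_0r^{1+\beta}$.

**A fixed parameter.** Take $L=1$, the single block $[T]$, and $a_1\equiv A=1$. Every path has length zero, and $\lambda_e=N_0/(2n)$. By Lemma 4, $\min\{N_0,\sqrt{nN_0}\}$ is unavoidable.

For the next two designs, assume $n\le N_0$ and $0<r\le1$. Then $rT/P\ge r^{1+\beta}T/P=nT/N_0\ge1$.

**One scale.** We show that $N_0r^\beta$ is unavoidable. If $P<4r$, then $N_0r^\beta=nP/r\le4\sqrt{nN_0}$, and the first design suffices.

Otherwise, take $L=1$ and $a_1\equiv A=r$. Partition $[T]$ into blocks of length $\ell=\lceil2rT/P\rceil\le T$, the last one possibly shorter. Every path has length at most $2rT/\ell\le P$. There are at least $T/(2\ell)$ full blocks, and their nodes satisfy $\lambda_e=(\rho r)^\beta\ell/(2n)\ge1$. By Lemma 4, $nT/\ell\asymp N_0r^\beta$ is unavoidable.

**Many scales.** For realizations (a) and (b), we show that $\Lambda_0^{3/4}N_0r^\beta$ is unavoidable. If $P\le4r^{1-\beta/2}$, the first design suffices again, because
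$$
\Lambda_0^{3/4}N_0r^\beta=\Lambda_0^{3/4}\sqrt{nN_0Pr^{\beta-1}}\le2r^{\beta/4}\ln^{3/4}(\mathrm e+r^{-2})\sqrt{nN_0}\lesssim\sqrt{nN_0}.
$$
Otherwise, set
$$
L=\min\big\{\lfloor(1-\beta)^{-1}\rfloor,\ 1+\lfloor\log_{128}r^{-\beta/2}\rfloor\big\}\gtrsim\Lambda_0,
$$
$$
\ell_L=2\lceil\sqrt L\,rT/P\rceil,\qquad\ell_k=64^{L-k}\ell_L,\qquad\alpha=\frac P{100\,T\sqrt L},\qquad A=\alpha\ell_1.
$$
We have $\alpha\ell_L\in[r/50,r/25]$. Using $\sqrt L\le2^{L-1}$ and the definition of $L$, we get
$$
\ell_1\le4\cdot128^{L-1}rT/P\le T,\qquad A\le64^{L-1}r\le1,\qquad A^{\beta-1}\ge r^{\beta-1}/64.
$$

The level-$1$ blocks are the intervals $(j\ell_1,(j+1)\ell_1]$ contained in $(0,T]$. For $k\ge2$, cut the union of the level-$1$ blocks into intervals of length $\ell_{k-1}$. Cut each of these into $64$ equal pieces, and take the central $32$ pieces as level-$k$ blocks. Each level $k$ then has at least $T/(4\ell_k)$ blocks. On these blocks, put
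$$
a_k(t)=\alpha\operatorname{dist}(t,\ell_k\mathbb Z).
$$

We check (10). First, $\sum_ka_k(t)\le\frac\alpha2\sum_k\ell_k\le A$. Next, if $k<j$ and both amplitudes are positive, then
$$
a_k(t)\ge\alpha\operatorname{dist}(t,\ell_{j-1}\mathbb Z)\ge16\alpha\ell_j\ge32a_j(t).
$$

Since the amplitudes vanish at the endpoints of blocks,
$$
u_t^b-u_{t-1}^b=\sum_k\big(a_k(t)-a_k(t-1)\big)\psi(b_k(t)).
$$
In (a) and (b), the map $\psi$ has mean zero. For uniform $b$, the summands are therefore independent, centered, and of norm at most $\alpha$. The average path length is thus at most $T\alpha\sqrt L=P/100$.

Finally, put $\varrho^2=\rho^\beta r^{\beta-1}\alpha/n$. A level-$k$ node has
$$
\lambda_e=\frac{\rho^\beta A^{\beta-1}\alpha\ell_k^2}{8n}\gtrsim\varrho^2\ell_k^2,\qquad\text{and}\qquad\varrho^2\ell_L^2\gtrsim\frac{N_0r^{1+\beta}}{nP}=1.
$$
Hence
$$
\sum_e\min\{\lambda_e,\sqrt{\lambda_e}\}\gtrsim nLT\varrho\asymp L^{3/4}\sqrt{nN_0Pr^{\beta-1}}\gtrsim\Lambda_0^{3/4}N_0r^\beta,
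$$
and Lemma 4 applies.

#### A.4.4 Conclusion of the proof

If $n(1+P)\le N_0$, the best of these designs makes $\sqrt{nN_0}+N_0r^\beta$ unavoidable. In realizations (a) and (b), the second term carries the extra factor $\Lambda_0^{3/4}$.

If $n(1+P)>N_0$, then $N_0$ is unavoidable. When $n\ge N_0/2$, use the first design. Otherwise, use the one-scale design with the smaller budget $N_0/(2n)\le P$.

These bounds agree up to constants when $n(1+P)\asymp N_0$. Changing $n$ and $N_0$ by constant factors therefore changes them only by constant factors.

For (i), use realization (b). It has $n=m$ and $N_0\asymp T$, which gives $\Psi_m(P)$.

For (ii) and (iii), let $\bar n\in[\kappa,m]$ be real. If $\kappa=1$, use (a) with $n=\lfloor\bar n\rfloor$. If $\kappa\ge2$, use (c) with $p=\lfloor\bar n/\kappa\rfloor$. In both cases, $n\asymp\bar n$ and $N_0\asymp T(\kappa/\bar n)^{\beta/2}$. We choose $\bar n$ as follows.

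- If $m(1+P)\le N$, take $\bar n=m$. This gives the first line of (1), without the factor $\Lambda^{3/4}$ in case (c).
- If $\kappa(1+P)\ge T$, take $\bar n=\kappa$. This gives $T$.
- Otherwise, the equation $\bar n(1+P)=T(\kappa/\bar n)^{\beta/2}$ has a solution in $[\kappa,m]$. At this solution both sides equal $T^{2/(2+\beta)}(\kappa(1+P))^{\beta/(2+\beta)}$, which gives the second line of (1). ∎
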